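# Bad semidefinite programs: one formula repairs them all

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible semidefinite system is *well-behaved* if, for every objective function with a finite optimal value, the ordinary dual attains that value. Pataki characterized the systems that lack this property. We show that they can all be repaired by the same formula.

Given only the number of variables $m$ and the matrix order $n$, we construct in time polynomial in $m+n$ a semidefinite system with additional variables, whose coefficients are affine functions of the data. For all real data it projects onto the original feasible set. It is well-behaved if this set is nonempty, and strongly infeasible otherwise. No constraint qualification, boundedness, or rationality is assumed.

When feasible, the new system has singularity degree at most one, and it satisfies a Lipschitz error bound on bounded sets, with a constant that depends on the data. Applying the formula twice gives an analogue of Ramana's exact dual in which a finite optimal value is attained on both sides. The results are structural, and do not give a polynomial time algorithm for semidefinite programming.

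*Key words:* semidefinite programming; duality; well-behaved systems; extended formulations; error bounds

*MSC subject classification:* Primary: 90C22, 90C46; secondary: 14P10

## 1 Introduction. Statement of the main results

In linear programming, strong duality, Farkas' lemma, and Hoffman's error bound need no regularity assumption. All three can fail in semidefinite programming. Pataki [13] explained the failure of the first: it always comes from one pattern in the constraint matrices, which becomes visible once a slack of maximum rank is known.

The pattern belongs to the description of the feasible set, and facial reduction [3] removes it. However, facial reduction must solve semidefinite programs exactly, and its output depends discontinuously on the data. We ask whether a good description can instead be written down directly.

**Definition 1.** For symmetric $n$ by $n$ matrices $A_1,\dots,A_m,B$, consider the system
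$$P=\Big\{x\in\mathbb R^m \;\Big|\; \sum_{i=1}^m x_iA_i\preceq B\Big\}$$
and the primal-dual pair
$$(SDP_c)\quad \sup\{c^Tx \mid x\in P\},\qquad (SDD_c)\quad \inf\{B\bullet Y \mid Y\succeq0,\ A_i\bullet Y=c_i\ \forall i\}.$$
A feasible system is *well-behaved* if, whenever $(SDP_c)$ has a finite value, some feasible solution of $(SDD_c)$ has the same value. A system is *strongly infeasible* if some $Y\succeq0$ satisfies $A_i\bullet Y=0$ for all $i$, and $B\bullet Y=-1$.

We regard a list of matrix inequalities, linear inequalities and equations as one block diagonal system. An equation counts as two inequalities.

**Definition 2.** A *template* of format $(m,n)$ is a semidefinite system $\hat P$ in $x\in\mathbb R^m$ and further variables $\xi$, whose coefficients are affine functions, with rational coefficients, of the entries of $A_1,\dots,A_m,B$.

**Example 1.** The system
$$\begin{pmatrix}1&x\\x&a\end{pmatrix}\succeq0$$
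is well-behaved for $a>0$. For $a=0$ it is the basic bad example of [13]. Add a variable $\xi$ and the equation $x=a\xi$. This does not restrict $x$ when $a\ne0$, and it states $x=0$ explicitly when $a=0$. The enlarged system is well-behaved for every $a\ge0$.

**Example 2.** The only solution of
$$\begin{pmatrix}x&1\\1&x/2\end{pmatrix}\succeq0,\qquad \begin{pmatrix}2&x\\x&1\end{pmatrix}\succeq0$$
is $\sqrt2$. A rational system that satisfies Slater's condition, even relative to explicit linear equations, has a rational solution. So no template can enforce Slater's condition while preserving the feasible set.

In Example 1 the degeneracy is announced by one entry of the data. In general it is hidden, and the missing equations may be irrational, as in Example 2. Nevertheless, one template handles all cases.

**Theorem 1.** *There is an algorithm that, given $m$ and $n$, outputs in time polynomial in $m+n$ a template $\hat P$ with the following properties for all real $A_1,\dots,A_m,B$:*

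1. *$P=\{x\mid (x,\xi)\in\hat P\text{ for some }\xi\}$.*
2. *If $P$ is feasible, then $\hat P$ is well-behaved.*
3. *If $P$ is infeasible, then $\hat P$ is strongly infeasible.* □

Statement (2) covers all objective functions, including those that involve $\xi$.

**Corollary 1.** *Suppose that $P$ is feasible, and let $S(\omega)$ be the slack matrix of $\hat P$ at $\omega=(x,\xi)$.*

1. *The singularity degree of $\hat P$ is at most one. That is, some $U\succeq0$ is orthogonal to all its constraint matrices and to its right hand side, and $U+S(\omega)\succ0$ for some $\omega\in\hat P$.*
2. *There is a constant $\kappa$, depending on the data, such that for all $\omega$ and $\epsilon\ge0$,*
$$S(\omega)\succeq-\epsilon I\quad\Rightarrow\quad \operatorname{dist}(\omega,\hat P)\le\kappa(1+\|\omega\|)\,\epsilon.\qquad\square$$

For $P$ itself the singularity degree can be $n-1$, and the exponent of $\epsilon$ in the error bound can be exponentially small [20].

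**Corollary 2.** *Given $m$ and $n$, one can construct in time polynomial in $m+n$ a program*
$$\sup\{\tilde C\bullet W\mid W\succeq0,\ \tilde A_i\bullet W=\tilde b_i\ \forall i\},\tag{1.1}$$
*with data affine in $(A_1,\dots,A_m,B,c)$, such that the following hold for all real data.*

1. *If $(SDP_c)$ has a finite value, attained or not, then (1.1) and its ordinary dual both attain this value.*
2. *If $(SDP_c)$ is unbounded, then (1.1) is feasible and has an improving ray.*
3. *If $P$ is infeasible, then (1.1) has a Farkas certificate of infeasibility: a vector $\eta$ with $\sum\eta_i\tilde A_i\preceq0$ and $\tilde b^T\eta=1$.* □

The polynomial in Theorem 1 is large, and we give no bound on $\kappa$. We do not propose the template as a numerical method.

The proof has three parts. First, we show that the range of a maximum rank slack is part of a solution, with injective Jacobian, of a small system of quadratic equations. A central path point approximates this solution once the path parameter is small enough. Second, we deal with the fact that real data have no bit size to tell us what "small enough" means. We let each unsuccessful trial choose the next parameter, and prove that data with $d$ entries can defeat at most $d$ trials. Third, we encode the whole computation, including its sign tests, in a semidefinite system. The criterion of [13] proves that this system is well-behaved.

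**Literature review** The closest earlier result is Ramana's exact dual [15], a polynomial size formula that has the right value and attains it. Ramana and Freund [16] showed that its ordinary dual also has the right value. Its relation to facial reduction is explained in [17]. Klep and Schweighofer [7] gave an exact dual based on sums of squares, and Hu [5] gave one for second order conic programs that uses only second order cones. To our knowledge, no published formula of this kind gives a well-behaved system, attainment on both sides, or a Lipschitz error bound.

The reformulations in [3, 11] give strong duality for all objective functions, but they must be computed for each instance. The same holds for the normal forms in [14], where it is noted that no polynomial time method is known in either the Turing or the real number model. In [12] general instances are solved by repeated calls to an oracle for strictly feasible ones.

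Several of our tools have precedents. The path we use comes from self-dual embeddings [4]. Limits of such paths, and the decay of their eigenvalues, were studied in [18, 19]. Our weightings are analogous to Kempf's destabilizing flags [6]. Kolmogorov, Naldi and Zapata [9] describe a solution of a degenerate system as an isolated real zero; we need an injective Jacobian as well. Rapidly growing sequences as substitutes for generic numbers, combined with a dimension count, appear in [2] and in Koiran's witness sequences [8]. Tarasov and Vyalyi [21] simulated arithmetic circuits by semidefinite programs, and our encoding uses Lasserre's moment matrices [10].

**Organization** We finish this section with preliminaries. Sections 2, 3 and 4 carry out the three parts of the proof. Section 5 proves Theorem 1 and its corollaries. Two technical lemmas are proved in the Appendix.

**Notation, and preliminaries** We write $\mathcal S^n$ for the symmetric matrices of order $n$, "psd" for positive semidefinite, and $\|\cdot\|$ for the euclidean norm. The symbol $[a>0]$ is $1$ if $a>0$, and $0$ otherwise.

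**Theorem 2** ([13, Theorems 2 and 5, Lemma 3]). *Let $Z$ be a maximum rank slack of a feasible system $P$. Then $P$ is well-behaved if and only if every linear combination $V$ of the $A_i$ and $B$ that is psd on $\ker Z$ satisfies $Z+\epsilon V\succeq0$ for some $\epsilon>0$.*

*In that case, after a congruence, $Z=I_r\oplus0$, and every linear combination $V$ of the $A_i$ and $B$, partitioned accordingly, satisfies $\operatorname{tr}V_{22}=0$, and $V_{22}=0\Rightarrow V_{12}=0$.* □

**Definition 3.** Let $\mathcal H$ be a linear map into the symmetric matrices, and let $\mathcal H(\omega^\circ)\succeq0$. We call $\omega$ a *limiting direction* at $\omega^\circ$ if $\mathcal H(\omega)$ is psd on $\ker\mathcal H(\omega^\circ)$. We call $\omega^\circ$ a *clean solution* if $\mathcal H(\omega)$ annihilates this kernel for every limiting direction $\omega$.

**Lemma 1.** *If $\mathcal H(\omega)\succeq0$ has a clean solution, then every linear form that is nonnegative on its solutions equals $Y\bullet\mathcal H(\cdot)$ for some $Y\succeq0$.*

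**Proof** Every solution is a limiting direction, so the slack $Z$ of the clean solution has maximum rank. If $V$ annihilates $\ker Z$, then $Z+\epsilon V\succeq0$ for small $\epsilon$. By Theorem 2 the system is well-behaved, and for a homogeneous system this is the claim. □

A number is *moderate* if it is at most $2^{\operatorname{poly}(n)}$, for a fixed polynomial that does not depend on the data. A first order formula over the reals is *moderate* if it has $\operatorname{poly}(n)$ variables and a bounded number of quantifier blocks, and its polynomials have integer coefficients and are moderate in number, degree and coefficient bit size.

**Theorem 3** ([1, Theorem 14.16]). *Consider a formula with $k_0$ free variables, quantifier blocks of sizes $k_1,\dots,k_b$, and $s$ integer polynomials of degree at most $e\ge2$ and bit size at most $\ell$. It is equivalent to a quantifier free formula with at most $(se)^K$ integer polynomials of degree at most $e^K$ and bit size at most $\ell e^K$. Here $K=C^{b+1}\prod_{i=0}^b(k_i+1)$, and $C$ is an absolute constant.* □

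In particular, eliminating the quantifiers of a moderate formula leaves a moderate formula. Put
$$\mathcal T_r=\{\tau\mid 0<\tau_1\le2^{-r},\ \ 0<\tau_{i+1}\le\tau_i^{\,r}\ \forall i\}.$$

**Lemma 2.**

1. *A nonzero real polynomial $g=\sum g_\alpha\tau^\alpha$ of degree less than $r$ has the same nonzero sign at all positive $\tau$ that satisfy*
$$\tau_1\sum|g_\alpha|<\min_{g_\alpha\ne0}|g_\alpha|,\qquad \tau_{i+1}\le\tau_i^{\,r}\ \ \forall i.$$
2. *A moderate formula $\Theta(\tau)$ has a constant truth value on $\mathcal T_r$, for a moderate $r$ that depends only on the size bounds of $\Theta$.* □

## 2 Equations for the range of a maximum rank slack

Let $L\subseteq\mathcal S^n$ be a subspace, and $L^\perp$ its orthogonal complement in $\mathcal S^n$. Let $\Pi(L)$ be the orthogonal projector onto the range of a maximum rank psd matrix in $L$. This range contains the range of every psd matrix in $L$.

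**Definition 4.** A *weighting* is an orthonormal basis of $\mathbb R^n$ together with weights $0\le w_1\le\dots\le w_n\le1$. We write matrices in this basis, and give entry $(i,j)$ the weight $w_i+w_j$. We define:

- $\mathcal W_s\subseteq\mathbb R^{n\times n}$, the matrices supported on entries of weight at most $s$;
- $\operatorname{gr}L$, the span of the weight $s$ parts of the matrices in $L\cap\mathcal W_s$, over all $s$;
- $E_0$ and $E_1$, the projectors onto the coordinates of weight $0$ and $1$.

The weighting is *balanced* for $L$ if both $E_1+\operatorname{gr}L$ and $E_0+(\operatorname{gr}L)^\perp$ contain a positive definite matrix.

A basis of $L$ adapted to the chain of subspaces $L\cap\mathcal W_s$ shows that $\dim\operatorname{gr}L=\dim L$.

**Theorem 4.** *Every subspace $L$ has a balanced weighting. Every balanced weighting has the following properties.*

1. *$E_0=\Pi(L)$.*
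2. *Suppose that $G\in\mathbb R^{n\times n}$ satisfies $GV+VG^T\in L+\mathcal W_s$ for all $s$ and all $V\in L\cap\mathcal W_s$. Then $G_{ij}=0$ whenever $w_i>w_j$.*

**Proof of existence** For $0<\mu\le1$ let $X=X(\mu)$ minimize $\operatorname{tr}X-\log\det X$ over the positive definite matrices in $\mu I+L$, and put $U=\mu X^{-1}$. Then $(X,U)$ is the unique positive definite solution of
$$X\in\mu I+L,\qquad U\in\mu I+L^\perp,\qquad XU=\mu I.\tag{2.1}$$
It depends semialgebraically on $(L,\mu)$, and smoothly, by the implicit function theorem.

From $(X-\mu I)\bullet(U-\mu I)=0$ we get $\operatorname{tr}X+\operatorname{tr}U=n(1+\mu)\le2n$. So all eigenvalues of $X$ and $U$ lie in $[\mu/2n,\,2n]$. For $\mu'\le\mu$, the equation $(X(\mu')-\mu'I)\bullet(U-\mu I)=0$ gives $X(\mu')\bullet X^{-1}\le4n$, hence
$$X(\mu')\preceq4n\,X(\mu).\tag{2.2}$$

For $v\neq0$ the semialgebraic function $v^TX(\mu)v$ is asymptotic, as $\mu\to0$, to a positive multiple of $\mu^{o(v)}$, where $o(v)\in[0,1]$ is rational. The sets $\{v\mid o(v)\ge\alpha\}\cup\{0\}$ form a chain of subspaces. Choose an orthonormal basis adapted to this chain, and give each basis vector $v$ the weight $o(v)$.

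Put $D(\mu)=\operatorname{diag}(\mu^{w_i/2})$. The matrix $D(\mu)^{-1}X(\mu)D(\mu)^{-1}$ is bounded and semialgebraic, so it has a limit $\bar X\succeq0$. By construction $v^T\bar Xv>0$ if $v\ne0$ is supported on coordinates of a single weight. Taking $\mu'=\mu/2$ in (2.2) gives
$$D(1/2)\,\bar X\,D(1/2)\preceq4n\bar X.$$
So $\ker\bar X$ is invariant under $D(1/2)$, and is therefore spanned by vectors of a single weight. Hence $\bar X\succ0$.

If $V\in L\cap\mathcal W_s$, then $\mu^{s/2}D^{-1}VD^{-1}$ tends to the weight $s$ part of $V$. Thus $D^{-1}LD^{-1}\to\operatorname{gr}L$, and the orthogonal complements satisfy $DL^\perp D\to(\operatorname{gr}L)^\perp$. Applying this to $X-\mu I\in L$ and $X^{-1}-I\in L^\perp$ gives
$$\bar X-E_1\in\operatorname{gr}L,\qquad \bar X^{-1}-E_0\in(\operatorname{gr}L)^\perp .$$

**Proof of (1)** Take any balanced weighting, with positive definite $\bar X\in E_1+\operatorname{gr}L$ and $\bar U\in E_0+(\operatorname{gr}L)^\perp$. The weight zero part of $\bar X-E_1$ is $E_0\bar XE_0$, and it lies in $L\cap\mathcal W_0$. So $L$ contains a psd matrix with the range of $E_0$.

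Conversely, let $V\in L$ be psd and nonzero, and let $\alpha$ be the largest $w_i$ with $V_{ii}>0$. Then $V\in\mathcal W_{2\alpha}$, and its weight $2\alpha$ part is a nonzero psd matrix $\bar V\in\operatorname{gr}L$. Since $\bar V\bullet E_0=\bar V\bullet\bar U>0$, we must have $\alpha=0$.

**Proof of (2)** Suppose that $\gamma=\max\{w_i-w_j\mid G_{ij}\ne0\}$ is positive. Let $\bar G$ keep the entries of $G$ with $w_i-w_j=\gamma$, and be zero elsewhere.

Let $V\in L\cap\mathcal W_s$ have weight $s$ part $\bar V$. Then $GV+VG^T$ lies in $\mathcal W_{s+\gamma}$, and differs from a matrix in $L$ only in weights at most $s$. So its weight $s+\gamma$ part, which is $\bar G\bar V+\bar V\bar G^T$, lies in $\operatorname{gr}L$. It follows that $T=\exp(t\bar G)$ satisfies $T(\operatorname{gr}L)T^T\subseteq\operatorname{gr}L$ for all real $t$.

All weights lie in $[0,1]$, so $\bar GE_1=0$ and $E_0\bar G=0$. Therefore $T(\bar X-E_1)T^T\bullet(\bar U-E_0)=0$ becomes
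$$T\bar XT^T\bullet\bar U=\bar X\bullet E_0+E_1\bullet\bar U .$$
As $\bar X,\bar U\succ0$, this bounds $T$ independently of $t$. But $\bar G$ is nonzero and nilpotent, so $T$ is a nonconstant polynomial in $t$, a contradiction. □

We now turn Theorem 4 into equations. Let $p$ be the matrix, of order $n^2$, of the orthogonal projection of $\mathbb R^{n\times n}$ onto $L$. The unknown vector $y$ consists of symmetric matrices $\Delta_i$ of order $n$, scalars $b_{ijkl}$, and symmetric matrices $C_{ij},\Phi_{kl},Q_{kl}$ of order $n^2$. All indices run from $1$ to $n$. Write $F(p,y)=0$ for the quadratic system
$$\begin{gathered}
\Delta_i^2=\Delta_i,\qquad \Delta_i\Delta_j=0\ \ (i\neq j),\qquad \sum_i\Delta_i=I,\qquad b_{ijkl}^2=b_{ijkl},\\
C_{ij}=\Delta_i\otimes\Delta_j,\qquad \Phi_{kl}=\sum_{i,j}b_{ijkl}C_{ij},\qquad Q_{kl}^2=p\,Q_{kl}=\Phi_{kl}Q_{kl}=Q_{kl}.
\end{gathered}\tag{2.3}$$
Here $\Delta_i\otimes\Delta_j$ is the operator $V\mapsto\Delta_iV\Delta_j$.

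The weighting constructed from (2.1) gives a solution $y^*(p)$ as follows.

- If $i$ is the first index with weight $w_i$, then $\Delta_i$ projects onto the coordinates of that weight. Otherwise $\Delta_i=0$.
- We set $b_{ijkl}=1$ if $w_i+w_j\le w_k+w_l$, and $b_{ijkl}=0$ otherwise.
- With $s=w_k+w_l$, the matrices $\Phi_{kl}$ and $Q_{kl}$ project onto $\mathcal W_s$ and $L\cap\mathcal W_s$.

**Lemma 3.** *The Jacobian of $F(p,\cdot)$ at $y^*(p)$ is injective.*

**Proof** Let dots denote the components of a vector in its kernel. Clearly $\dot b=0$. Put $G=\sum_i\dot\Delta_i\Delta_i$. The linearized equations for the $\Delta_i$ give
$$G+G^T=\sum_i\dot\Delta_i=0,\qquad \dot\Delta_i=G\Delta_i-\Delta_iG.$$
Fix $k,l$, drop these indices, and put $s=w_k+w_l$. With $\Gamma V=GV+VG^T$ we obtain $\dot\Phi=\Gamma\Phi-\Phi\Gamma$.

Let $V\in L\cap\mathcal W_s$. The linearizations of $pQ=Q$ and $\Phi Q=Q$ give
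$$\dot QV\in L,\qquad (I-\Phi)\dot QV=\dot\Phi V=(I-\Phi)\Gamma V.$$
So $\Gamma V\in L+\mathcal W_s$. By Theorem 4(2) and skew symmetry, $G$ commutes with every $\Delta_i$. Thus $\dot\Delta_i$, $\dot C_{ij}$ and $\dot\Phi$ vanish.

Now the range of $\dot Q$ lies in $L\cap\mathcal W_s$, so $\dot Q=Q\dot Q$, and by symmetry $\dot Q=\dot QQ$. The linearization of $Q^2=Q$ then reads $2\dot Q=\dot Q$. □

We next approximate $y^*(p)$ by rational operations on $X=X(\mu)$. Let $\chi_i$ be the $i$th elementary symmetric function of the eigenvalues of $X$, with $\chi_0=1$, and put $\lambda_i=\chi_i/\chi_{i-1}$. For an exponent $q_0$ and $\theta>0$, define the vector $a(p,\theta,\mu)$ by
$$\begin{gathered}
S_0=0,\qquad S_i=\big(I+\mu(\lambda_iX^{-1})^{q_0}\big)^{-1},\qquad \Delta_i=S_i-S_{i-1},\\
b_{ijkl}=\Big(1+\mu\Big(\frac{\lambda_k\lambda_l}{\lambda_i\lambda_j}\Big)^{q_0}\Big)^{-1},\qquad
Q_{kl}=\theta\big(\theta I+(I-p)+(I-\Phi_{kl})^2\big)^{-1},
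\end{gathered}\tag{2.4}$$
where $C_{ij}$ and $\Phi_{kl}$ are given by their formulas in (2.3).

**Lemma 4.** *There is a moderate power of two $q_0$ such that, for every $p$,*
$$\lim_{\theta\to0}\,\lim_{\mu\to0}a(p,\theta,\mu)=y^*(p).\qquad\square$$

## 3 Computing the range for all real data

**Definition 5.** A *procedure* is a fixed sequence of steps. Each step is applied to inputs, rational constants, or earlier results, and is of one of four kinds.

1. *Arithmetic:* $a+b$, $a-b$, $ab$, or $a/b$, with the convention $a/0=0$.
2. *Test:* $[a>0]$.
3. *Centering:* from $\mu\in(0,1]$ and the projector $p$ onto a subspace of $\mathcal S^n$, produce the solution $(X,U)$ of (2.1).
4. *Fixed point:* from numbers with $|h_i|\le1/4$ and $|T_{ijk}|\le1/(4N^2)$, where $1\le i,j,k\le N$, produce the solution $u\in[-1,1]^N$ of
$$u_i=h_i+\sum_{j,k}T_{ijk}u_ju_k\qquad\forall i.\tag{3.1}$$

The arguments of steps (3) and (4) must meet the stated conditions for every allowed input.

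The right hand side of (3.1) maps $[-1,1]^N$ into $[-1/2,1/2]^N$, and is a contraction in the maximum norm. So $u$ exists, is unique, and depends smoothly on $(h,T)$.

Let $\mathcal G$ be the set of projectors $p$ onto subspaces $L\subseteq\mathcal S^n$ with $e_1e_1^T\in L$. It is a compact algebraic subset of $[-1,1]^d$, where $d=n^4$, and a finite disjoint union of Grassmannians. We write $\Pi(p)$ for $\Pi(L)$. For $p\in\mathcal G$ we have $\Pi(p)\ne0$, so every balanced weighting has $w_1=0$.

**Theorem 5.** *One can construct, in time polynomial in $n$, a procedure that maps every $p\in\mathcal G$ to $\Pi(p)$.* □

The procedure repeats the following *trial*, which has parameters $\delta,\theta,\mu\in(0,1]$. Let $F_2$ be the part of $F$ that is quadratic in $y$.

- Compute $a=a(p,\theta,\mu)$, the Jacobian $J$ of $F(p,\cdot)$ at $a$, and $K=(J^TJ)^{-1}J^T$.
- Put $h=-KF(p,a)/\delta$, and let $T$ be the coefficient array of $-\delta KF_2$. If the bounds of a fixed point step fail, replace $h$ and $T$ by zero.
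- Solve (3.1), and put $y=a+\delta u$.
- Return the component $\Delta_1$ of $y$ as the *answer*, and $\rho=\|F(p,y)\|^2$ as the *residual*.

We compute powers by repeated squaring, the $\chi_i$ by Newton's identities, and inverses by Gaussian elimination without pivoting. The last is always defined, by our convention on division, and it is correct for positive definite matrices. So a trial is a procedure of polynomial length. If $J$ is injective and the bounds hold, then (3.1) says exactly that $KF(p,a+\delta u)=0$.

Let $\Psi(p',\delta,\theta,\mu,\eta)$ be the following statement:

> For all $p\in\mathcal G$ with $\|p-p'\|\le\eta$, the trial at $p$ has residual $\rho\le\|p-p'\|$, and if $\rho=0$, then its answer is $\Pi(p)$.

**Lemma 5.** *For every $p'\in\mathcal G$, statement $\Psi$ holds if $\delta,\theta,\mu,\eta>0$ are chosen in this order, each sufficiently small.*

**Proof** Put $y^*=y^*(p')$, and consider first the trial at $p'$. By Lemma 3, $J$ is injective and $K$ is bounded for $a$ near $y^*$. Choose $\delta$ so small that $T$ satisfies its bounds strictly for all such $a$. By Lemma 4 we can then choose $\theta$ and $\mu$ so that $a$ lies in this neighborhood, $\|a-y^*\|<\delta$, and $h$ satisfies its bounds strictly. The fixed point is $(y^*-a)/\delta$, so $y=y^*$.

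With these parameters fixed, $y$ is a smooth function of $p\in\mathcal G$ near $p'$. Therefore $\rho=O(\|p-p'\|^2)$, which gives the first claim for small $\eta$.

For the second, take a sequence $p_\nu\to p'$ of points with residual zero, with subspaces $L_\nu\to L'$. The corresponding vectors $y_\nu$ solve (2.3) and tend to $y^*$. For large $\nu$ their scalars $b_{ijkl}$ agree with those of $y^*$, and their $\Delta_i$ form an orthogonal decomposition with the same ranks. After rotating by orthogonal matrices that tend to $I$, we may assume that their $\Delta_i$ equal those of $y^*$.

Use the weighting of $L'$. For $s=w_k+w_l$, the range of the component $Q_{kl}$ of $y_\nu$ lies in $L_\nu\cap\mathcal W_s$, and tends to $L'\cap\mathcal W_s$. So every element of $\operatorname{gr}L'$ is a limit of elements of $\operatorname{gr}L_\nu$. The dimensions agree, hence $\operatorname{gr}L_\nu\to\operatorname{gr}L'$.

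Positive definiteness is an open condition, so the weighting is balanced for $L_\nu$ when $\nu$ is large. By Theorem 4(1), the answer $\Delta_1=E_0$ equals $\Pi(L_\nu)$. □

The thresholds in Lemma 5 are not uniform in $p'$. We overcome this by showing that the relevant polynomials in the data take at most $d$ widely separated orders of magnitude, and that each wrong answer uses up one of them.

**Proof of Theorem 5** *Choice of constants.* Statement $\Psi$ is expressed by a moderate formula. Indeed, the intermediate values of a trial can be quantified in one block. Also, $\Pi(p)$ is the unique orthogonal projector $\Pi$ such that some $V\in L$ has $V\succeq\Pi$, and all psd $V\in L$ have $\Pi V=V$.

Eliminate the quantifiers. Write the resulting polynomials as
$$g(p',\tau)=\sum_\alpha f_{g,\alpha}(p')\tau^\alpha,\qquad \tau=(\delta,\theta,\mu,\eta),$$
and let $\mathcal F$ consist of all $f_{g,\alpha}$ and the zero polynomial. Choose a moderate power of two $q\ge4$ that exceeds all degrees, and such that on $[-1,1]^d$ every sum $\sum_\alpha|f_{g,\alpha}|$ is at most $2^q$ and every $f\in\mathcal F$ is $2^q$-Lipschitz.

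We need three facts, the last two for a suitable moderate $r$.

(a) *Let $p'\in\mathcal G$ and $0<t\le2^{-q}$. If every $f\in\mathcal F$ has $f(p')=0$ or $|f(p')|\ge t/2$, then $\Psi(p',t^q,t^{q^2},t^{q^3},t^{q^4})$ holds.*

Since $2^qt^q<t/2$, this $\tau$ meets the conditions of Lemma 2(1) for each nonzero $g(p',\cdot)$. By Lemma 5, so does some $\tau$ at which $\Psi$ holds. All the signs agree at the two points, which proves (a).

(b) *Let $\mathcal F'\subseteq\mathcal F$, $p\in\mathcal G$, and $0\le s\le2^{-r^2}$. If $|f(p)|\le s$ for all $f\in\mathcal F'$, then $\mathcal F'$ has a common zero $p'\in\mathcal G$ with $\|p-p'\|\le s^{1/r}$.*

The case $s=0$ is trivial. Consider the statement that every $p\in\mathcal G$ with $|f(p)|\le\tau_2$ for all $f\in\mathcal F'$ is within $\tau_1$ of a common zero in $\mathcal G$. It is a moderate formula, with bounds independent of $\mathcal F'$. By compactness it holds for each $\tau_1>0$ when $\tau_2$ is small. By Lemma 2(2) it holds on all of $\mathcal T_r$, in particular at $(s^{1/r},s)$.

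(c) *There are no $p\in\mathbb R^d$ and $f_1,\dots,f_{d+1}\in\mathcal F$ with $(|f_1(p)|,\dots,|f_{d+1}(p)|)\in\mathcal T_r$.*

For fixed $f_i$ these vectors form a set of dimension at most $d$ in $\mathbb R^{d+1}$, defined by a moderate formula. It cannot contain $\mathcal T_r$, which has interior points. By Lemma 2(2) it misses $\mathcal T_r$.

*The procedure.* Let $R\ge\max\{r^2,rq^4\}$ be a moderate power of two, and put $t_1=2^{-R}$. For $j=1,\dots,2d+1$, run the trial with
$$(\delta,\theta,\mu)=(t_j^{\,q},\,t_j^{\,q^2},\,t_j^{\,q^3}).$$
With $\rho_j$ its residual, set
$$t_{j+1}=\begin{cases}(t_j\rho_j)^{R^2}&\text{if }0<\rho_j\le1,\\ t_j^{\,R^2}&\text{otherwise.}\end{cases}$$
Output the answer given by a majority of the trials. The case distinctions and the majority are computed by tests and arithmetic. The exponents $q_0,q,R$ can be fixed in advance as powers $2^{\operatorname{poly}(n)}$. So the procedure can be written down in polynomial time.

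*Correctness.* Fix $p\in\mathcal G$. Let $\mathcal F_j=\{f\in\mathcal F\mid |f(p)|<t_j\}$ and $s_j=\max_{f\in\mathcal F_j}|f(p)|$. We claim that a wrong answer in trial $j$ implies
$$0<s_j<t_j\qquad\text{and}\qquad t_{j+1}\le s_j^{\,R}.\tag{3.2}$$

If $s_j>t_j^R$, this follows from $t_{j+1}\le t_j^{R^2}$. So suppose $s_j\le t_j^R$. By (b), $\mathcal F_j$ has a common zero $p'\in\mathcal G$ with
$$\|p-p'\|\le s_j^{1/r}\le t_j^{\,q^4}.$$
Each $f\in\mathcal F\setminus\mathcal F_j$ has $|f(p')|\ge t_j-2^qt_j^{q^4}\ge t_j/2$. By (a), statement $\Psi$ applies to trial $j$. Its answer is wrong, so
$$0<\rho_j\le\|p-p'\|\le s_j^{1/r}.$$
Thus $s_j>0$ and $t_{j+1}\le s_j^{R^2/r}\le s_j^R$, which proves (3.2).

If trials $j<k$ are both wrong, then $0<s_k<t_k\le t_{j+1}\le s_j^R$. Also, every $s_j$ is below $2^{-R}$. So $d+1$ wrong trials would contradict (c). Hence at least $d+1$ of the $2d+1$ answers equal $\Pi(p)$. □

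## 4 Writing a procedure as a well-behaved system

**Theorem 6.** *Suppose that a procedure accepts every input $\beta\in\mathbb R^k$, and that all entries of its output $\operatorname{out}(\beta)$ lie in $[-1,1]$. From it one can construct, in polynomial time, a homogeneous system $\mathcal M_\beta(\omega)\succeq0$ with coefficients affine in $\beta$, and with distinguished variables $\omega_0$ and $\omega_{\rm out}$, such that for every $\beta$:*

1. *The system has a clean solution $\omega^\circ$ with $\omega^\circ_0=1$.*
2. *Every limiting direction at $\omega^\circ$, and so every solution, satisfies $\omega_{\rm out}=\omega_0\operatorname{out}(\beta)$.*

**Proof** *Bounding the values.* We store each value as a quotient of two numbers in $[-1,1]$, with nonzero denominator. For the input we use the linear system
$$z_0+\beta^T\zeta=1,\qquad \zeta=z_0\beta.\tag{4.1}$$
Its unique solution is $(1,\beta)/(1+\|\beta\|^2)$, and $\beta_i=\zeta_i/z_0$. The sum or difference, product, and quotient of $a/b$ and $a'/b'$ are stored as
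$$\frac{(ab'\pm a'b)/2}{bb'/2},\qquad \frac{aa'}{bb'},\qquad \frac{e\,ab'}{a'b+1-e}\quad\text{with } e=[(a')^2>0].$$
A test on $a/b$ is applied to $ab$. The outputs, and the arguments of centering and fixed point steps, lie in $[-1,1]$; we recover them by dividing by the nonzero denominator. The results of centering are recorded as $X/2n$ and $U/2n$.

We obtain a list $z$ of polynomially many variables, whose true values $z^*$ lie in $[-1,1]$. They are produced by the following steps, each with its *step equations* of degree at most three.

- A linear step has equations $My=g$ for its new variables $y$. Here $M$ is affine and $g$ is quadratic in earlier variables, and $M$ is invertible at $z^*$. System (4.1) is such a step, and the only one that involves $\beta$.
- A test $b=[a>0]$ has the equation $b^2=b$.
- A centering step has the equations $(I-p)(X-\mu I)=0$, $p(U-\mu I)=0$, and $XU=\mu I$, with $X$ and $U$ symmetric.
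- A fixed point step has the equations (3.1).

*The system.* Suppose there are $\nu$ tests. For $0\le j<\nu$, let $z^{(j)}$ consist of the variables produced before test $j+1$, and let $z^{(\nu)}=z$. The unknown is $\omega=(\Lambda_0,\dots,\Lambda_\nu)$, where $\Lambda_j$ is a linear functional on the polynomials of degree at most four in $z^{(j)}$. For each $j$, and for all variables and steps within $z^{(j)}$, we require
$$\begin{array}{lll}
\text{(M1)}&\Lambda_j(f^2)\ge0&\text{for all } f\text{ of degree at most two},\\
\text{(M2)}&\Lambda_j((1-z_i^2)\ell^2)\ge0&\text{for all affine }\ell,\\
\text{(M3)}&\Lambda_j(f\ell)=0&\text{for each step equation } f=0\text{ and all affine }\ell,\\
\text{(M4)}&\Lambda_j\big(\ell^T(U-\tfrac{\mu}{2n}I)\ell\big)\ge0&\text{for each centering step and all affine vectors }\ell,\\
\text{(M5)}&\Lambda_j(ab)\ge0,\ \ \Lambda_j(a(b-1))\ge0&\text{for each test } b=[a>0],\\
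\text{(M6)}&\Lambda_j(b)\le\Lambda_{j-1}(a^2)&\text{for each test } b=[a>0].
\end{array}$$
In terms of the values of the $\Lambda_j$ on monomials, this is a homogeneous semidefinite system of polynomial size, with coefficients affine in $\beta$. Let $\omega_0=\Lambda_\nu(1)$, and let $\omega_{\rm out}$ list the values of $\Lambda_\nu$ on the output variables.

Let $\operatorname{ev}$ denote evaluation at $z^*$. Define $\omega^\circ$ by $\Lambda_j=\kappa_j\operatorname{ev}$, where $\kappa_\nu=1$, and each $\kappa_{j-1}>0$ is so large that (M6) is strict whenever $a^*\ne0$. If $a^*=0$, both sides of (M6) vanish. So $\omega^\circ$ is a solution.

A limiting direction at $\omega^\circ$ satisfies every instance of (M1)–(M6) that holds with equality at $\omega^\circ$. We claim that in such a direction

$$\text{every }\Lambda_j\text{ is a multiple of }\operatorname{ev}.\tag{4.2}$$

The claim gives statement (2). It also gives (1): each block from (M1)–(M5) is then a multiple of the same block at $\omega^\circ$, and each instance of (M6) that is tight at $\omega^\circ$ stays tight.

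*Frozen variables.* We prove (4.2) by induction on $j$. Write $\Lambda=\Lambda_j$ and $v_i=z_i-z_i^*$. Let $\mathfrak m$ be the space of polynomials of degree at most two that vanish at $z^*$. By (M1), the form $\Lambda(fg)$ is psd on $\mathfrak m$. Call $f\in\mathfrak m$ *null* if $\Lambda(f^2)=0$. The null polynomials form a subspace, and satisfy $\Lambda(fg)=0$ for all $g\in\mathfrak m$.

Call $z_i$ *frozen* if $v_i$ is null and $\Lambda(v_i)=0$. Then $\Lambda(v_ig)=0$ whenever $\deg g\le2$. By (M2),
$$0\le\Lambda((1-z_k^2)v_i^2)=-\Lambda((v_iz_k)^2),$$
so each $v_iz_k$ is null. Hence $\Lambda(v_ig)=0$ whenever $\deg g\le3$. In other words, inside $\Lambda$ a frozen variable may be replaced by its true value.

It remains to prove that all variables are frozen. We treat the steps in order, assuming that all earlier variables are frozen.

*Linear steps.* By (M3), $\Lambda(M^*(y-y^*)\ell)=0$ for all affine $\ell$, where $M^*$ is the value of $M$ at $z^*$. As $M^*$ is invertible, we may take $\ell=1$ and $\ell=y_i-y_i^*$ to see that $y_i$ is frozen.

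*Tests.* Put $v=b-b^*$. If $a^*>0$, then $v=b-1$, and (M3) gives $\Lambda(v^2)=-\Lambda(v)$. By (M5), $a^*\Lambda(v)\ge0$, so both quantities vanish.

If $a^*\le0$, then $v=b$ and $\Lambda(v^2)=\Lambda(v)$. For $a^*<0$, (M5) gives $\Lambda(v)\le0$. For $a^*=0$, (M6) and the induction on $j$ give $\Lambda(v)\le\Lambda_{j-1}(a^2)=0$. In every case $b$ is frozen.

*Centering steps.* Put $\Xi=X-X^*$ and $\Upsilon=U-U^*$. After substituting the frozen variables, the step equations become
$$(I-p^*)\Xi=0,\qquad p^*\Upsilon=0,\qquad \Upsilon+(X^*)^{-1}\Xi U=0.$$
By (M3), the first two give $\Lambda(\Xi\bullet\Upsilon)=0$. The third then gives $\Lambda(\operatorname{tr}(\Xi(X^*)^{-1}\Xi U))=0$. Let $\ell_1,\dots,\ell_n$ be the columns of $\Xi(X^*)^{-1/2}$. By (M4),
$$0=\sum_k\Lambda(\ell_k^TU\ell_k)\ \ge\ \frac{\mu^*}{2n}\sum_k\Lambda(\ell_k^T\ell_k).$$
So the entries of $\Xi$ are null. Multiplying entry $(i,k)$ of the third equation by $\Upsilon_{ik}$ shows that the entries of $\Upsilon$ are null too.

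The matrices $\dot X=\Lambda(\Xi)$ and $\dot U=\Lambda(\Upsilon)$ now satisfy $\dot X\bullet\dot U=0$ and $\dot U=-(X^*)^{-1}\dot XU^*$. Thus $\operatorname{tr}(\dot X(X^*)^{-1}\dot XU^*)=0$. Since $X^*,U^*\succ0$, we get $\dot X=\dot U=0$.

*Fixed point steps.* Put $v=u-u^*$. After substitution the equations become
$$v_i=\sum_k M_{ik}v_k+\sum_{k,l}T^*_{ikl}v_kv_l,\qquad M_{ik}=\sum_l(T^*_{ikl}+T^*_{ilk})u^*_l.\tag{4.3}$$
As $|u^*_l|\le1/2$, we have $|M_{ik}|\le1/(4N)$. Put $\sigma_i=\Lambda(v_i^2)$ and $\sigma=\sum\sigma_i$.

Let $\ell$ be a linear form in $v$. The identity $2(1\pm u_i)=(1\pm u_i)^2+(1-u_i^2)$, with (M1) and (M2), gives $|\Lambda(u_i\ell^2)|\le\Lambda(\ell^2)$. Hence $|\Lambda(v_i\ell^2)|\le2\Lambda(\ell^2)$. Taking $\ell=v_k\pm v_l$ we obtain
$$|\Lambda(v_iv_kv_l)|\le\sigma_k+\sigma_l.$$
Also $|\Lambda(v_iv_k)|\le(\sigma_i+\sigma_k)/2$.

Multiply (4.3) by $v_i$, sum over $i$, and apply $\Lambda$. The result is $\sigma\le\sigma/4+\sigma/2$, so all $v_i$ are null. Applying $\Lambda$ to (4.3) itself gives $\Lambda(v)=M\Lambda(v)$, hence $\Lambda(v)=0$.

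All variables are therefore frozen, which proves (4.2). □

## 5 Proofs of the main results

**Proof of Theorem 1** Introduce variables $x_{-1}$ and $x_0$, and put
$$H(x)=(x_{-1})\oplus(x_0)\oplus\Big(x_0B-\sum_{i=1}^mx_iA_i\Big)=\sum_{k=-1}^mx_kH_k .$$
The range $L\subseteq\mathcal S^{n+2}$ of $H$ contains $e_1e_1^T$.

A procedure computes the projector $p$ onto $L$ from the data $\beta=(A_1,\dots,A_m,B)$. Start with $p=0$. For each $k$, add $vv^T/(v^Tv)$ to $p$, where $v=(I-p)H_k$ is viewed as a vector. The convention $a/0=0$ handles linear dependence. By Theorem 5, a procedure of polynomial length then computes $\Pi=\Pi(L)$ from $\beta$.

Let $\mathcal M_\beta$ be its system from Theorem 6. Take two copies $\omega^{k+},\omega^{k-}$ of its variables for each $k$, and consider
$$\begin{gathered}
H(x)\succeq0,\qquad \mathcal M_\beta(\omega^{k\pm})\succeq0,\qquad x_k=\omega_0^{k+}-\omega_0^{k-}\qquad(k=-1,\dots,m),\\
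H(x)=\sum_k(\omega^{k+}_{\rm out}-\omega^{k-}_{\rm out})H_k .
\end{gathered}\tag{5.1}$$
This system is homogeneous, has polynomial size, and has coefficients affine in the data. We define $\hat P$ by setting $x_0=1$ in it.

Let $H(x)\succeq0$. Write each $x_k$ as $s_k^+-s_k^-$ with $s_k^\pm>0$, and put $\omega^{k\pm}=s_k^\pm\omega^\circ$. The last equation of (5.1) becomes $H(x)=\Pi H(x)$, which is true. So every solution of $H(x)\succeq0$ extends to a solution of (5.1). This proves statement (1).

Choose such an extension of a point $x^\circ$ for which $H(x^\circ)$ has maximum rank. We show that it is clean. A limiting direction satisfies all the equations in (5.1), and each of its parts $\omega^{k\pm}$ is a limiting direction at $\omega^\circ$. By Theorem 6(1), the blocks $\mathcal M_\beta(\omega^{k\pm})$ annihilate the required kernels. By Theorem 6(2), the equations give $H(x)=\Pi H(x)$. Transposing shows that $H(x)$ annihilates $\ker\Pi=\ker H(x^\circ)$. So Lemma 1 applies to (5.1).

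Write (5.1) as $x_0\hat B-\hat A\omega\succeq0$, where $\omega$ now lists all variables other than $x_0$. Every solution has $x_0\ge0$.

Suppose that $P$ is feasible and $v=\sup\{\hat c^T\omega\mid\omega\in\hat P\}$ is finite. Then $vx_0-\hat c^T\omega\ge0$ on the solutions of (5.1). For $x_0>0$ this follows by scaling, and for $x_0=0$ because $\omega$ is a recession direction of $\hat P$. Lemma 1 gives $Y\succeq0$ with $\hat A^*Y=\hat c$ and $\hat B\bullet Y=v$, where $\hat A^*$ is the adjoint of $\hat A$. This proves (2).

If $P$ is infeasible, then $-x_0\ge0$ on the solutions of (5.1). Lemma 1 gives $Y\succeq0$ with $\hat A^*Y=0$ and $\hat B\bullet Y=-1$. This proves (3). □

**Proof of Corollary 1** Apply the second part of Theorem 2 to $\hat P$. The congruence changes $\epsilon$ only by a constant factor. The matrix $U=0\oplus I$ proves (1).

Let $S=S(\omega)\succeq-\epsilon I$. Since $\operatorname{tr}S_{22}=0$, we have $S_{22}=O(\epsilon)$. On the span of the data matrices, $V_{12}$ is a linear function of $V_{22}$, so $S_{12}=O(\epsilon)$ as well. Hence $\omega$ is within $O(\epsilon)$ of a point $\omega'$ in the nonempty affine space on which these two blocks vanish.

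We then have $S(\omega')\succeq-C\epsilon Z$ for a constant $C$. If $\bar\omega$ has slack $Z$, the point $(\omega'+C\epsilon\bar\omega)/(1+C\epsilon)$ is feasible. Its distance from $\omega$ is at most $\|\omega'-\omega\|+C\epsilon\|\bar\omega-\omega\|$, which proves (2). □

**Proof of Corollary 2** Extend $c$ by zeros to an objective $\hat c$ for $\hat P$. Regard
$$P'=\{Y\mid Y\succeq0,\ \hat A^*Y=\hat c\}$$
as a semidefinite system in the entries of $Y$, and apply the template to it. Write the result as $\sum\eta_i\tilde A_i\preceq-\tilde C$, and define $\tilde b$ by $\tilde b^T\eta=-\hat B\bullet Y$. These data are affine in the original data, and they define (1.1). The ordinary dual of (1.1) minimizes $\hat B\bullet Y$ over this enlarged system.

If $(SDP_c)$ has a finite value $v$, then $\hat B\bullet Y$ attains the minimum $v$ on $P'$, by Theorem 1. So it does on the enlarged system. That system is well-behaved, so (1.1) attains $v$ too.

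If $(SDP_c)$ is unbounded, then $P'$ is infeasible. The enlarged system is strongly infeasible, and its certificate is an improving ray of (1.1). Moreover, a point of $\hat P$ and its slack are dual feasible multipliers for minimizing $\hat B\bullet Y$ over $P'$. As $P'$ is a block of the enlarged system, padding these multipliers with zeros gives a feasible solution of (1.1).

If $P$ is infeasible, Theorem 1 gives $Y\succeq0$ with $\hat A^*Y=0$ and $\hat B\bullet Y=-1$. This solves the homogenized system of $P'$ with $x_0=0$. As shown after (5.1), it extends to a vector $\eta$ with $\sum\eta_i\tilde A_i\preceq0$, and then $\tilde b^T\eta=1$. □

We leave two questions open. Is there a template as in Theorem 1 whose size is comparable to that of Ramana's dual? And can second order conic systems be repaired by a template that uses only second order cones?

## A Appendix

**Proof of Lemma 2** Order the exponents lexicographically, comparing the last coordinate first. Let $\alpha'$ be the smallest exponent with $g_{\alpha'}\ne0$. Let $\alpha$ be another exponent of $g$, and $i$ the last index at which they differ, so that $\alpha_i>\alpha'_i$.

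The conditions imply $1>\tau_1\ge\tau_2\ge\cdots$. If $i=1$, then $\tau^{\alpha-\alpha'}\le\tau_1$. If $i>1$, then
$$\tau^{\alpha-\alpha'}\le\tau_i\,\tau_{i-1}^{-(r-1)}\le\tau_{i-1}\le\tau_1 .$$
So the term $g_{\alpha'}\tau^{\alpha'}$ outweighs all the others together, which proves (1).

For (2), eliminate the quantifiers of $\Theta$. Choose a moderate $r$ such that each resulting polynomial has degree less than $r$ and $\sum|g_\alpha|<2^r$. Nonzero coefficients have absolute value at least one, so (1) applies on $\mathcal T_r$. □

**Proof of Lemma 4** Since $\bar X\succ0$, for small $\mu$ the matrix $X(\mu)$ lies between two positive multiples of $D(\mu)^2$. So its $i$th largest eigenvalue has exact order $\mu^{w_i}$. Then $\chi_i$ has exact order $\mu^{w_1+\dots+w_i}$, and $\lambda_i$ has exact order $\mu^{w_i}$.

The graph of $\varphi(p,\mu)=\lambda_k\lambda_l/(\lambda_i\lambda_j)$ is defined by a moderate formula. Eliminate its quantifiers, and fix $p$. The graph of $\varphi(p,\cdot)$ has no interior, so for small $\mu$ it lies in the zero set of a nonzero polynomial in $(\mu,\varphi)$ of moderate degree. Two monomials of this polynomial must have the same order along the graph. Hence $w_k+w_l-w_i-w_j$ is a rational number with a moderate denominator, and the bound does not depend on $p$.

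Choose a moderate power of two $q_0$ such that each of these numbers is either zero, or larger than $1/q_0$ in absolute value. This covers the differences $w_k-w_i$ as well. The scalars $b_{ijkl}$ in (2.4) then tend to their values in $y^*(p)$.

The matrix $S_i$ has the same eigenvectors as $X$. On the $j$th of them, its eigenvalue tends to $1$ if $w_j\le w_i$, and to $0$ otherwise. In the latter case the unit eigenvector $v$ satisfies $v^TD^2v=O(\mu^{w_j})$, so its coordinates of weight at most $w_i$ tend to zero. Comparing dimensions, the span of these eigenvectors tends to the coordinate subspace of weights larger than $w_i$. So $S_i$ tends to the projector onto the coordinates of weight at most $w_i$. Hence $\Delta_i$, $C_{ij}$ and $\Phi_{kl}$ have the required limits.

Finally, as $\mu\to0$, the matrix $Q_{kl}$ tends to $\theta(\theta I+N)^{-1}$, where $N$ is psd with kernel $L\cap\mathcal W_{w_k+w_l}$. As $\theta\to0$, this tends to the projector onto that kernel. □
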